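# The Weakest Constraint Qualification for the Strong Multiplier Rule in DC Programming with DC Inequality and DC Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study DC programs in $\mathbb R^d$ with finite-valued data and finitely many DC inequality and DC equality constraints. The strong multiplier rule asks for Lagrange multipliers for every choice of subgradients of the subtracted convex parts. We prove that an iterated Abadie condition is necessary and sufficient for this rule to hold at a feasible point for all DC objectives locally minimized there. The same condition yields the usual KKT inclusion. We then show that it follows from the relaxed constant rank constraint qualification of Xu and Li, imposed on all choices of subgradients, and from weaker assumptions under which error bounds and exact penalization can fail. Finally, a version of the condition characterizes Wolfe and Mond-Weir type duality with dual attainment for all DC objectives.

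**Keywords:** DC programming; necessary optimality conditions; constraint qualifications; iterated tangent cones; Wolfe and Mond-Weir type dual problems

## 1. Introduction

Differences of convex (DC) functions are a standard way to model nonconvex and nonsmooth optimization problems [2,3]. We consider

$$
\text{(DC)}\qquad \inf\ \varphi(x)-\psi(x)\quad\text{s.t.}\quad f_i(x)-g_i(x)\le 0,\ i\in I,\qquad f_i(x)-g_i(x)=0,\ i\in I_0,
$$

where $I=\{1,\dots,m\}$, $I_0=\{m+1,\dots,n\}$, and $\varphi,\psi,f_i,g_i:\mathbb R^d\to\mathbb R$ are convex. Let $\Omega$ be the feasible set and $I(\bar x)$ the set of inequalities active at $\bar x\in\Omega$.

Xu and Li [1] obtained two necessary conditions for a solution $\bar x$. Their main result [1] (Theorem 1) assumes a nonsmooth relaxed constant rank constraint qualification (RCRCQ). It gives multipliers, nonnegative on $I(\bar x)$, with

$$
0\in\partial\varphi(\bar x)-\partial\psi(\bar x)+\sum_{i\in I(\bar x)\cup I_0}\lambda_i\big(\partial f_i(\bar x)-\partial g_i(\bar x)\big). \tag{1}
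$$

Their second result assumes the basic constraint qualification (BCQ) for each convexification of $\Omega$ at $\bar x$. For *every* $x^*\in\partial\psi(\bar x)$, $\beta_i\in\partial g_i(\bar x)$ and $\gamma_i\in\partial f_i(\bar x)$, it gives $\lambda_i,\mu_i\ge0$ with

$$
x^*\in\partial\varphi(\bar x)+\sum_{i\in I(\bar x)\cup I_0}\lambda_i\big(\partial f_i(\bar x)-\beta_i\big)+\sum_{i\in I_0}\mu_i\big(\partial g_i(\bar x)-\gamma_i\big). \tag{2}
$$

We call (2) the *strong multiplier rule*. It can reject nonoptimal points that satisfy (1), and the duality theory of [1] rests on it. The two results are regarded as unrelated in [1] (Remark 6).

RCRCQ was introduced for smooth problems in [4]. It was weakened to the relaxed constant positive linear dependence condition (RCPLD) in [5], and further to the cone-continuity property in [6]. For Lipschitz constraints, inclusions of type (1) were derived by Xu and Ye [7] under RCPLD and by Mehlitz [8] under asymptotic regularity. Rules of type (2) follow from local error bounds, but the error bound theorem of [7] needs subdifferentially regular inequalities and smooth equalities. Dolgopolik [9,10] studied rules of type (2) for quasidifferentiable problems under Mangasarian-Fromovitz type assumptions. Necessary and sufficient qualifications are known for smooth programs [11] and for DC objectives with convex inequality constraints, where the answer is BCQ [12].

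In this paper, we first find the necessary and sufficient qualification for (2), both for a fixed pair $(\beta,\gamma)$ and for all pairs together (Theorem 1). For all pairs, it is the Abadie condition for the constraint system and its successive linearizations. This condition also implies (1), in a sharper form. Next, we prove that it follows from RCRCQ, from RCPLD formulated with limiting subgradients, and from a still weaker asymptotic condition (Theorem 2). Thus [1] (Theorem 1) holds with a weaker hypothesis and a stronger conclusion. Here RCRCQ is required for all choices of subgradients, which is also needed in [1]; see Remark 2. Finally, we characterize the Wolfe and Mond-Weir type dualities with attainment (Theorem 3).

Compared with [7,8], we obtain (2) as well as (1). Example 3 shows that Theorem 2 cannot be derived from an error bound. Compared with [1,9,10], our qualification is also necessary, and compared with [12], the constraints may be arbitrary DC inequalities and equalities. The necessity concerns (2), and not (1) alone.

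Several of the tools have earlier sources. Iterated directional derivatives are those of Nesterov [13]. Iterated tangent cones were used by Roshchina and Tunçel [14] to study closedness properties of convex cones. Gfrerer [15] derived stationarity conditions by repeated linearization, and our dimension count resembles facial reduction [16].

Section 2 collects notation and known facts. Section 3 contains the optimality conditions, and Section 4 treats duality.

## 2. Preliminaries

All convex and sublinear functions below are finite on the whole space, except for conjugates $f^*$. We write $B_\delta(x)$ for a closed ball, and $\partial$, $\widehat\partial$, $\bar\partial$ for the convex, Fréchet and limiting subdifferentials. The tangent cone to a closed set $C$ at $x\in C$ is

$$
T(C,x):=\{u:\ \exists\, t_k\downarrow0,\ u^k\to u\ \text{ with }\ x+t_ku^k\in C\}.
$$

A DC function $h$ is locally Lipschitz. Its difference quotients at $x$ converge locally uniformly to $h'(x;\cdot)$, which is a difference of sublinear functions and hence again DC.

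Put $c_i:=f_i-g_i$ and $c:=(c_1,\dots,c_n)$. Define

$$
D_i(x):=\bar\partial c_i(x)\quad(i\in I),\qquad D_i(x):=\bar\partial c_i(x)\cup\big(-\bar\partial(-c_i)(x)\big)\quad(i\in I_0),
$$

and, for $\bar x\in\Omega$,

$$
\Lambda(\bar x):=\{\lambda\in\mathbb R^n:\ \lambda_i\ge0\text{ for } i\in I(\bar x),\ \lambda_i=0\text{ for } i\in I\setminus I(\bar x)\}.
$$

**Remark 1.** We use the following standard facts; see [17,18].

**(P1)** If $x$ locally minimizes a DC function $h$ on $C$, then $h'(x;\cdot)\ge0$ on $T(C,x)$.

**(P2)** For convex $f$, the subdifferential of $f'(x;\cdot)$ at $v$ is
$$\partial f(x;v):=\{a\in\partial f(x):\langle a,v\rangle=f'(x;v)\}.$$
It is upper semicontinuous in $v$. If $a^k\in\partial f(x+t_kv^k)$ with $t_k\downarrow0$ and $v^k\to v$, then $\{a^k\}$ is bounded and its cluster points lie in $\partial f(x;v)$. For sublinear $p$, we have $p'(u;\cdot)\le p$, and $\langle a,u\rangle=p(u)$ for $a\in\partial p(u)$.

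**(P3)** Let $h$ be DC, positively homogeneous, and invariant under translations by a subspace $W$. If $h(u)=0$, then $h'(u;\cdot)$ is invariant under $W+\mathbb Ru$. Indeed, $h(u+t(w+\tau u))=(1+t\tau)h(u+tw/(1+t\tau))$ for small $t>0$.

**(P4)** We have $\emptyset\ne D_i(x)\subseteq\partial f_i(x)-\partial g_i(x)$. If $\lambda_i\ge0$ for $i\in I$, then $\bar\partial\langle\lambda,c\rangle(x)\subseteq\sum_i\lambda_iD_i(x)$.

**(P5)** If $x$ locally minimizes $p+\Theta\circ c$, with $p$ and $\Theta$ convex, then $0\in\partial p(x)+\bar\partial\langle\lambda,c\rangle(x)$ for some $\lambda\in\partial\Theta(c(x))$.

Denote the constraint system of (DC) by $\mathcal S$. Its *residual* is the DC function

$$
r(x):=\max\{0;\ c_i(x),\ i\in I;\ |c_i(x)|,\ i\in I_0\}.
$$

The *linearization* of $\mathcal S$ at $\bar x\in\Omega$ is the DC system

$$
f_i'(\bar x;u)-g_i'(\bar x;u)\le0,\ i\in I(\bar x),\qquad f_i'(\bar x;u)-g_i'(\bar x;u)=0,\ i\in I_0 .
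$$

Its residual is $r'(\bar x;\cdot)$, and its solution set contains $T(\Omega,\bar x)$. The *Abadie condition* holds at $\bar x$ if these two cones are equal.

Let $\Gamma(\bar x):=\prod_{i\in I\cup I_0}\partial g_i(\bar x)\times\prod_{i\in I_0}\partial f_i(\bar x)$. For $(\beta,\gamma)\in\Gamma(\bar x)$, the convexified constraint functions of [1] are

$$
F_i:=f_i-\langle\beta_i,\cdot\rangle+g_i^*(\beta_i)\quad(i\in I\cup I_0),\qquad G_i:=g_i-\langle\gamma_i,\cdot\rangle+f_i^*(\gamma_i)\quad(i\in I_0).
$$

Let $r_{\beta,\gamma}$ be the maximum of $0$ and these functions. Young's inequality gives $F_i\ge c_i$ and $G_i\ge-c_i$, with equality at $\bar x$. Hence $r_{\beta,\gamma}$ is convex, $r_{\beta,\gamma}\ge r$, and $r_{\beta,\gamma}(\bar x)=0$.

By the formula for the subdifferential of a maximum, (2) has a solution $(\lambda,\mu)\ge0$ if and only if $x^*\in\partial\varphi(\bar x)+\rho\,\partial r_{\beta,\gamma}(\bar x)$ for some $\rho\ge0$. Equivalently,

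$$
\varphi'(\bar x;\cdot)-\langle x^*,\cdot\rangle+\rho\, r_{\beta,\gamma}'(\bar x;\cdot)\ge0\quad\text{on }\mathbb R^d\text{ for some }\rho\ge0. \tag{3}
$$

**Definition 1** ([1]). RCRCQ holds at $\bar x\in\Omega$ if, whenever $x^k\to\bar x$, $\partial f_i(x^k)\ni a_i^k\to a_i$, $\partial g_i(x^k)\ni b_i^k\to b_i$ and $J\subseteq I(\bar x)$, we have

$$
\operatorname{rank}\{a_i^k-b_i^k\}_{i\in J\cup I_0}=\operatorname{rank}\{a_i-b_i\}_{i\in J\cup I_0}\quad\text{for large }k.
$$

**Remark 2.** The wording of [1] (Definition 3) asks for this only for some choice of the limits $a_i,b_i$. The proof of [1] (Theorem 1) applies it to limits that cannot be prescribed, and one choice is not enough. For example, $0$ minimizes $x_2$ subject to $\max\{x_1,0\}+x_2^2\le0$. The rank is constant near the subgradient $(1,0)$, but (1) fails. We therefore use RCRCQ as in Definition 1.

**Definition 2.** RCPLD holds at $\bar x\in\Omega$ if the following are true whenever $\bar x\ne x^k\to\bar x$ and $D_i(x^k)\ni w_i^k\to w_i$ for $i\in I(\bar x)\cup I_0$.

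(i) $\operatorname{rank}\{w_i^k\}_{i\in I_0}=\operatorname{rank}\{w_i\}_{i\in I_0}$ for large $k$.

(ii) There is $B\subseteq I_0$, indexing a basis of $\operatorname{span}\{w_i\}_{i\in I_0}$, with this property: if $J\subseteq I(\bar x)$ and $\sum_{i\in J\cup B}\nu_iw_i=0$ for some $\nu\neq0$ that is nonnegative on $J$, then $\{w_i^k\}_{i\in J\cup B}$ is linearly dependent for large $k$.

This adapts [7] (Definition 1.1) to nonsmooth equalities. When the equalities are smooth, it is implied by that definition.

## 3. Necessary Optimality Conditions for (DC)

A *flag* is a finite sequence $(u_1,\dots,u_s)$ of vectors in $\mathbb R^d$. Let $h$ be DC with $h(\bar x)=0$, and let $C$ be a closed set containing $\bar x$. Along a flag, set

$$
h^{(1)}:=h'(\bar x;\cdot),\quad h^{(j+1)}:=(h^{(j)})'(u_j;\cdot),\qquad T^{(1)}:=T(C,\bar x),\quad T^{(j+1)}:=T(T^{(j)},u_j),
$$

where the last cone is defined when $u_j\in T^{(j)}$. The flag is *null for $h$* at $\bar x$ if $h^{(j)}(u_j)=0$ for all $j\le s$. It is *tangent to $C$* at $\bar x$ if $u_j\in T^{(j)}$ for all $j\le s$.

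**Definition 3.** The *iterated Abadie constraint qualification* (IACQ) holds at $\bar x\in\Omega$ if every flag that is null for $r$ at $\bar x$ is tangent to $\Omega$ at $\bar x$. For $(\beta,\gamma)\in\Gamma(\bar x)$, the condition $\mathrm{IACQ}(\beta,\gamma)$ is defined in the same way with $r_{\beta,\gamma}$ in place of $r$.

**Remark 3.** IACQ does not depend on the DC decompositions of the $c_i$. Let $\mathcal S^{(1)}$ be the linearization of $\mathcal S$ at $\bar x$, and let $\mathcal S^{(j+1)}$ be the linearization of $\mathcal S^{(j)}$ at a solution $u_j$. Then $r^{(j)}$ is the residual of $\mathcal S^{(j)}$. By induction on $j$, IACQ holds exactly when the Abadie condition holds for $\mathcal S$ at $\bar x$ and for every such $\mathcal S^{(j)}$ at each of its solutions.

If all $\partial f_i(\bar x)$ and $\partial g_i(\bar x)$ are polytopes, the systems $\mathcal S^{(j)}$ are piecewise linear. In that case IACQ is the ordinary Abadie condition.

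**Lemma 1.** *A flag is null for $r$ at $\bar x$ if and only if it is null for $r_{\beta,\gamma}$ for some $(\beta,\gamma)\in\Gamma(\bar x)$. Hence IACQ holds if and only if $\mathrm{IACQ}(\beta,\gamma)$ holds for all $(\beta,\gamma)\in\Gamma(\bar x)$.*

**Proof.** Suppose that $0\le h\le\tilde h$ are DC and $\tilde h(\bar x)=0$. Along a null flag of $\tilde h$, induction gives $0\le h^{(j)}\le\tilde h^{(j)}$, because both functions vanish at each point of differentiation. So the flag is null for $h$. Since $0\le r\le r_{\beta,\gamma}$, this proves one implication.

Conversely, let $(u_1,\dots,u_s)$ be null for $r$. Form the iterated derivatives of $f_i$ and $g_i$ by the same recursion. Choose $\beta_i\in\partial g_i^{(s)}(u_s)$ and $\gamma_i\in\partial f_i^{(s)}(u_s)$. By (P2),

$$
\partial g_i^{(s)}(u_s)\subseteq\dots\subseteq\partial g_i^{(1)}(u_1)\subseteq\partial g_i(\bar x),
$$

and so $\langle\beta_i,u_j\rangle=g_i^{(j)}(u_j)$ for all $j\le s$. The same holds for $\gamma_i$ and $f_i$. Thus $(\beta,\gamma)\in\Gamma(\bar x)$, and the flag is null for each of the nonnegative functions $F_i-c_i$ and $G_i+c_i$. Let $e$ be their sum. The flag is null for $r+e$, and $0\le r_{\beta,\gamma}\le r+e$. By the first paragraph, it is null for $r_{\beta,\gamma}$. $\square$

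The next lemma produces test objectives. Part (i) is a convex variant of the classical construction in [11] and [17] (Theorem 6.11).

**Lemma 2.** *Let $C$ be closed, let $x\in C$, and let $q$ be sublinear and nonnegative on $T(C,x)$.*

*(i) There is a convex function $\phi$ with $\phi(x)=0$, $\phi\ge0$ on $C$, and $\phi'(x;\cdot)=q$.*

*(ii) If $C$ is a cone, there is a sublinear function $p$ with $p(x)=0$, $p\ge0$ on $C$, and $p'(x;\cdot)\le q$.*

**Proof.** (i) For $t>0$, put

$$
\theta(t):=\sup\Big(\{0\}\cup\Big\{\frac{-q(y-x)}{\|y-x\|}:\ y\in C,\ 0<\|y-x\|\le t\Big\}\Big).
$$

This function is bounded and nondecreasing. It tends to $0$ as $t\downarrow0$, since $q\ge0$ on $T(C,x)$. Hence $\omega(t):=\int_0^{2t}\theta(s)\,ds$ is convex and nondecreasing, and $t\theta(t)\le\omega(t)\le2t\theta(2t)$. Take $\phi(y):=q(y-x)+\omega(\|y-x\|)$.

(ii) With $\phi$ from (i), put $p(y):=\inf_{t>0}t\phi(y/t)$. The function $(y,t)\mapsto t\phi(y/t)$ is jointly convex, so $p$ is convex. It is positively homogeneous, $p\le\phi$, and $p\ge0$ on the cone $C$. Thus $p(x)=0$.

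A convex function that is nowhere $+\infty$ and is finite at one point is finite everywhere. So $p$ is sublinear. Finally, $p\le\phi$ with equality at $x$, which gives $p'(x;\cdot)\le q$. $\square$

For a unit vector $u$ and $\delta\in(0,1)$, we shall use the sublinear function

$$
p_{u,\delta}(y):=\|y-\langle y,u\rangle u\|-\delta\langle y,u\rangle. \tag{4}
$$

If $y\ne0$ and $p_{u,\delta}(y)\le0$, then $t:=\langle y,u\rangle>0$ and $\|y/t-u\|\le\delta$. Consequently, if $C$ is a closed cone and $\delta<\operatorname{dist}(u,C)$, then $p_{u,\delta}>0$ on $C\setminus\{0\}$, while $p_{u,\delta}(u)=-\delta$.

We now prove a Farkas type lemma for a cone that need not be convex.

**Lemma 3.** *Let $C\subseteq\mathbb R^d$ be a nonempty closed cone and let $H\ge0$ be sublinear. The following are equivalent.*

*(a) For every sublinear $p$ that is nonnegative on $C$, there is $\rho\ge0$ with $p+\rho H\ge0$ on $\mathbb R^d$.*

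*(b) Every flag that is null for $H$ at $0$ is tangent to $C$ at $0$.*

*(c) Every orthonormal flag that is null for $H$ at $0$ is tangent to $C$ at $0$.*

**Proof.** Note that $H^{(1)}=H$ and $T^{(1)}=C$.

(a)$\Rightarrow$(b). Let $H(u)=0$. If $u\notin C$, normalize $u$ and apply (a) to $p_{u,\delta}$ with small $\delta$. Evaluation at $u$ gives $-\delta\ge0$, which is false. So $u\in C$.

Next, let $q$ be sublinear and nonnegative on $T(C,u)$. Take $p$ from Lemma 2(ii) at the point $u$, and take $\rho$ from (a). The nonnegative function $p+\rho H$ vanishes at $u$. Therefore

$$
q+\rho H'(u;\cdot)\ge p'(u;\cdot)+\rho H'(u;\cdot)\ge0 .
$$

Thus the pair $(T(C,u),H'(u;\cdot))$ again satisfies (a). Induction on the length of the flag gives (b).

(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). Suppose that $p\ge0$ on $C$ but no $\rho$ exists. We construct an orthonormal flag that is null for both $H$ and $p$. Put $W_j:=\operatorname{span}\{u_1,\dots,u_{j-1}\}$. At stage $j$ we maintain three properties:

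- $p^{(j)}$ and $H^{(j)}$ are sublinear and invariant under $W_j$, and $H^{(j)}\ge0$;
- $p^{(j)}\ge0$ on $T^{(j)}$;
- $p^{(j)}+\rho H^{(j)}$ takes a negative value for every $\rho\ge0$.

They hold for $j=1$. If they hold for $j$, there are unit vectors $w^k\in W_j^\perp$ with $p^{(j)}(w^k)+kH^{(j)}(w^k)<0$. Let $u_j$ be a cluster point. Then $H^{(j)}(u_j)=0$ and $p^{(j)}(u_j)\le0$. By (c), $u_j\in T^{(j)}$, and so $p^{(j)}(u_j)=0$.

At stage $j+1$, the first property follows from (P3) and the second from (P1). The third follows from $p^{(j+1)}\le p^{(j)}$ and $H^{(j+1)}\le H^{(j)}$. The construction therefore produces $d+1$ orthonormal vectors in $\mathbb R^d$, a contradiction. $\square$

The last lemma is a standard approximation property of subgradients. We include its proof.

**Lemma 4.** *Let $h$ be DC and $\xi\in\bar\partial[h'(x;\cdot)](u)$. Then there are $t_k\downarrow0$, $u^k\to u$ and $\xi^k\in\bar\partial h(x+t_ku^k)$ with $\xi^k\to\xi$. In particular, $\xi\in\bar\partial h(x)$.*

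**Proof.** By a diagonal argument, we may assume that $\xi$ is a Fréchet subgradient. Given $\varepsilon>0$, choose $\eta\in(0,\varepsilon)$ such that $u$ is the unique minimizer of

$$v\mapsto h'(x;v)-\langle\xi,v\rangle+\varepsilon\|v-u\|$$

on $B_\eta(u)$. Replace $h'(x;v)$ by $(h(x+tv)-h(x))/t$. By uniform convergence, the resulting function has a minimizer $v_t$ in the interior of $B_\eta(u)$ for small $t>0$. The sum rule gives $\operatorname{dist}(\xi,\bar\partial h(x+tv_t))\le\varepsilon$. Letting $\varepsilon$ and $t$ tend to $0$ gives the sequences. The last assertion follows because $\bar\partial h$ has a closed graph. $\square$

**Theorem 1.** *Let $\bar x\in\Omega$.*

*(I) For each $(\beta,\gamma)\in\Gamma(\bar x)$, the following are equivalent.*

- *(a) $\mathrm{IACQ}(\beta,\gamma)$ holds at $\bar x$.*
- *(b) For all convex $\varphi,\psi$ such that $\bar x$ is a local solution of (DC), and for all $x^*\in\partial\psi(\bar x)$, there are $\lambda_i,\mu_i\ge0$ satisfying (2).*
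- *(c) For every convex $\varphi$ minimized globally over $\Omega$ at $\bar x$, there are $\lambda_i,\mu_i\ge0$ satisfying (2) with $x^*=0$.*

*Consequently, IACQ holds at $\bar x$ if and only if (b) holds for every $(\beta,\gamma)\in\Gamma(\bar x)$.*

*(II) Suppose that IACQ holds at a local solution $\bar x$ of (DC). Then $(\varphi-\psi)'(\bar x;u)\ge0$ for every solution $u$ of the linearized system. Moreover, for every $x^*\in\partial\psi(\bar x)$ there is $\lambda\in\Lambda(\bar x)$ with*

$$
x^*\in\partial\varphi(\bar x)+\bar\partial\langle\lambda,c\rangle(\bar x). \tag{5}
$$

*In particular, (1) holds.*

**Proof.** Put $C:=T(\Omega,\bar x)$ and $H:=r'_{\beta,\gamma}(\bar x;\cdot)$. Then $\mathrm{IACQ}(\beta,\gamma)$ is condition (b) of Lemma 3.

Step 1. Let $\bar x$ be a local solution and $x^*\in\partial\psi(\bar x)$. For $x\in\Omega$ near $\bar x$,

$$
\varphi(x)-\varphi(\bar x)\ge\psi(x)-\psi(\bar x)\ge\langle x^*,x-\bar x\rangle .
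$$

By (P1), the sublinear function $p:=\varphi'(\bar x;\cdot)-\langle x^*,\cdot\rangle$ is nonnegative on $C$. Under (a), Lemma 3 gives (3), and hence (2). Thus (a) implies (b). Clearly (b) implies (c).

Step 2. Assume (c), and let $q$ be sublinear and nonnegative on $C$. By Lemma 2(i), there is a convex $\varphi$ with $\varphi'(\bar x;\cdot)=q$ that is minimized globally over $\Omega$ at $\bar x$. By (c) and (3), $q+\rho H\ge0$ for some $\rho\ge0$. Lemma 3 gives (a). The last assertion of (I) follows from Lemma 1.

Step 3. We prove (II). The first assertion follows from (P1) and the Abadie condition.

Take $p$ as in Step 1 and put $p^{(1)}:=p$. Suppose that $(u_1,\dots,u_{j-1})$ is an orthonormal flag that is null for $r$ at $\bar x$ and for $p$ at $0$. Let $W_j$ be its span. By (P3), $p^{(j)}$ and $r^{(j)}$ are invariant under $W_j$. By IACQ and repeated use of (P1),

$$
p^{(j)}\ge0\quad\text{on}\quad T^{(j)}=\{u:r^{(j)}(u)=0\}.
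$$

If $p^{(j)}$ and $r^{(j)}$ both vanish at a unit vector of $W_j^\perp$, append that vector to the flag. Starting from the empty flag, this process stops at some $j\le d+1$.

At that stage, $p^{(j)}$ is positive at all zeros of $r^{(j)}$ on the unit sphere of $W_j^\perp$. Compactness gives $\rho\ge0$ with $p^{(j)}+\rho r^{(j)}\ge0$ on that sphere. By homogeneity and invariance, the inequality holds on $\mathbb R^d$. So $0$ minimizes $p^{(j)}+\rho r^{(j)}$.

Apply (P5) to the system $\mathcal S^{(j)}$, and assign zero multipliers to the constraints that have been dropped. We obtain $\lambda\in\Lambda(\bar x)$ such that, with $h:=\langle\lambda,c\rangle$,

$$
0\in\partial p^{(j)}(0)+\bar\partial h^{(j)}(0).
$$

By (P2), $\partial p^{(j)}(0)\subseteq\partial\varphi(\bar x)-x^*$. By Lemma 4,

$$
\bar\partial h^{(j)}(0)\subseteq\bar\partial h^{(j-1)}(u_{j-1})\subseteq\dots\subseteq\bar\partial h(\bar x).
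$$

This proves (5), and (1) follows from (P4). $\square$

**Remark 4.** By Theorem 1, every assumption on the constraints that guarantees (2) for all objectives implies $\mathrm{IACQ}(\beta,\gamma)$. This applies to BCQ for the convexified system, so Theorem 1 contains [1] (Theorem 2).

It also applies to the local error bound $\operatorname{dist}(x,\Omega)\le\kappa r(x)$. Under this bound, a minimizer $\bar x$ of a convex $\varphi$ on $\Omega$ locally minimizes $\varphi+\rho r$ for large $\rho$. It then locally minimizes $\varphi+\rho r_{\beta,\gamma}$, which gives (3). Hence a local error bound implies IACQ.

By Lemmas 1 and 3, it suffices to test IACQ on orthonormal flags, which have length at most $d$. This length cannot be reduced.

**Example 1.** Let $d\ge2$, let $e_1,\dots,e_d$ be the standard basis, and put $N_j(x):=\|(x_1,\dots,x_j)\|$. Define

$$
\kappa_j(x):=N_2(x)-x_2-\sum_{l=3}^j\big(N_l(x)-x_l\big),\qquad 2\le j\le d.
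$$

Consider the constraint $\kappa_d\le0$ at $\bar x=0$. It is its own linearization, and the Abadie condition holds. For $j\ge3$ and $\kappa_j(z)\le0$, there are three cases.

- If $(z_1,\dots,z_j)=0$, the linearization at $z$ is $\kappa_j\le0$, and the Abadie condition holds.
- If $(z_1,\dots,z_j)=(0,\dots,0,\tau)$ with $\tau>0$, the linearization is $\kappa_{j-1}\le0$. The Abadie condition holds because $\kappa_j(z+tw)\le t\kappa_{j-1}(w)$ for $t>0$.
- Otherwise, $\partial\kappa_j/\partial x_j=1-x_j/N_j$ has a positive lower bound near $z$. A local error bound, and hence IACQ, holds at $z$.

So the Abadie condition can fail only once $\kappa_2\le0$ is reached, which happens no earlier than at $\mathcal S^{(d-1)}$. All null flags of length less than $d$ are therefore tangent.

At $e_2$, the linearization of $\kappa_2\le0$ is $0\le0$, whereas the tangent cone is $\{x:x_1=0\}$. Thus $(e_d,\dots,e_1)$ is null but not tangent. By Theorem 1, (2) fails for some convex objective and some choice of subgradients.

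Next, we derive IACQ from constant rank assumptions. For $x\in\mathbb R^d$, let

$$
\Lambda^+(x):=\{\lambda\in\mathbb R^n:\ \lambda_i\ge0\text{ for }i\in I,\ \text{ and }\lambda_ic_i(x)>0\text{ whenever }\lambda_i\ne0\}.
$$

For $x$ near $\bar x\in\Omega$, we have $\Lambda^+(x)\subseteq\Lambda(\bar x)$.

**Definition 4.** A pair $(v,\xi)$ with $v\ne0$ is a *limiting pair* at $\bar x\in\Omega$ if there are points $x^k=\bar x+t_kv^k$ with $t_k\downarrow0$ and $v^k\to v$, multipliers $\lambda^k\in\Lambda^+(x^k)$, and vectors $\xi^k\in\bar\partial\langle\lambda^k,c\rangle(x^k)$ with $\xi^k\to\xi$.

*Uniform asymptotic regularity* (UAR) holds at $\bar x$ if there is $M>0$ such that every limiting pair admits $\nu\in\Lambda(\bar x)$ with

$$
\xi\in\sum_i\nu_i\big(\partial f_i(\bar x;v)-\partial g_i(\bar x;v)\big),\qquad\|\nu\|_1\le M\|\xi\|. \tag{6}
$$

UAR combines the idea of directional asymptotic regularity [19] with sign restrictions like those in [20], and adds a bound that is uniform in $v$. For smooth data it follows from the cone-continuity property, because a finitely generated cone always admits representations with such a bound. That property is known to imply the Abadie condition for smooth data [6].

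**Proposition 1.** *At any $\bar x\in\Omega$, RCRCQ implies RCPLD, and RCPLD implies UAR.*

**Proof.** Assume RCRCQ and take sequences as in Definition 2. By (P4), write $w_i^k=a_i^k-b_i^k$ with $a_i^k\in\partial f_i(x^k)$ and $b_i^k\in\partial g_i(x^k)$. Every subsequence has a further subsequence along which these subgradients converge. Hence, for each $J\subseteq I(\bar x)$,

$$
\operatorname{rank}\{w_i^k\}_{i\in J\cup I_0}=\operatorname{rank}\{w_i\}_{i\in J\cup I_0}\quad\text{for large }k.
$$

The case $J=\emptyset$ gives (i). Let $B$ index any basis of $\operatorname{span}\{w_i\}_{i\in I_0}$. If $\{w_i\}_{i\in J\cup B}$ is dependent, the common rank is less than $|J|+|B|$. This gives (ii).

Now assume RCPLD. We claim that there is $M$ such that, for all $x\ne\bar x$ near $\bar x$, all $w_i\in D_i(x)$ and all $\lambda\in\Lambda(\bar x)$, the vector $\xi=\sum_i\lambda_iw_i$ has a representation

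$$
\xi=\sum_i\nu_iw_i,\qquad\nu\in\Lambda(\bar x),\quad\|\nu\|_1\le M\|\xi\|.
$$

The argument is the one used in [5,7]. If the claim fails, there are $\bar x\ne x^k\to\bar x$, $w_i^k$ and $\xi^k$ for which every representation has $\|\nu\|_1>k\|\xi^k\|$. We may assume $w_i^k\to w_i$. With $B$ from Definition 2, the family $\{w_i^k\}_{i\in B}$ is a basis of $\operatorname{span}\{w_i^k\}_{i\in I_0}$ for large $k$.

Apply Carathéodory's theorem for cones modulo this span. It gives a representation $\nu^k\in\Lambda(\bar x)$ supported on $J\cup B$, where $J\subseteq I(\bar x)$ and $\{w_i^k\}_{i\in J\cup B}$ is linearly independent. Along a subsequence, $J$ is fixed and $\nu^k/\|\nu^k\|_1\to\nu\ne0$. Then $\sum_{i\in J\cup B}\nu_iw_i=0$, contrary to (ii). This proves the claim.

For a limiting pair, apply (P4) and the claim to each $\xi^k$. Passing to the limit by (P2) gives (6). $\square$

**Theorem 2.** *If UAR holds at $\bar x\in\Omega$, then IACQ holds at $\bar x$. In particular, let $\bar x$ be a local solution of (DC) at which RCRCQ, RCPLD or UAR holds, in the sense of Definitions 1, 2 and 4. Then (1) holds, and (2) and (5) admit multipliers for every $x^*\in\partial\psi(\bar x)$ and every $(\beta,\gamma)\in\Gamma(\bar x)$.*

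**Proof.** We show that UAR implies the Abadie condition and that it passes to the linearized system at each of its solutions.

Step 1. Take $\bar x=0$. Suppose that a unit vector $u$ solves the linearized system but $u\notin T(\Omega,0)$. Put $\varepsilon:=1/(4M)$. By (P2), there is $\delta\in(0,1)$ with $\delta<\operatorname{dist}(u,T(\Omega,0))$ such that

$$
\partial f(0;v)\subseteq\partial f(0;u)+B_\varepsilon(0)\qquad\text{for all }v\in B_\delta(u)
$$

and for each $f$ among the $f_i$ and $g_i$.

Let $v\in B_\delta(u)$ and $a\in\partial f(0;v)$. Choose $a'\in\partial f(0;u)$ with $\|a'-a\|\le\varepsilon$. Since $\langle a'-a,v\rangle\le0$,

$$
0\le f'(0;u)-\langle a,u\rangle=\langle a'-a,u\rangle\le\langle a'-a,u-v\rangle\le\varepsilon\delta. \tag{7}
$$

Step 2. Let $p:=p_{u,\delta}$ be given by (4). It is positive on $T(\Omega,0)\setminus\{0\}$. So there is $\eta>0$ such that $p>0$ on $(\Omega\cap B_\eta(0))\setminus\{0\}$. Put

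$$
\Theta(y):=\sum_{i\in I}\max\{y_i,0\}^2+\sum_{i\in I_0}y_i^2,
$$

and let $x^k$ minimize $p+k\,\Theta\circ c$ on $B_\eta(0)$.

Since $p(tu)=-\delta t$ and $\Theta(c(tu))=O(t^2)$ as $t\downarrow0$, the minimum is negative. Hence $p(x^k)<0$ and $\Theta(c(x^k))\to0$. Every cluster point of $\{x^k\}$ is feasible and satisfies $p\le0$, so $x^k\to0$. Moreover, $x^k=t_kv^k$ with $t_k=\langle x^k,u\rangle>0$ and $v^k\in B_\delta(u)$.

For large $k$, (P5) gives

$$
\xi^k\in\big(-\partial p(x^k)\big)\cap\bar\partial\langle\lambda^k,c\rangle(x^k),\qquad\lambda^k:=k\nabla\Theta(c(x^k))\in\Lambda^+(x^k).
$$

The function $p$ is $2$-Lipschitz and satisfies $p(y+tu)=p(y)-\delta t$ for all real $t$. Therefore $\|\xi^k\|\le2$ and $\langle\xi^k,u\rangle=\delta$. A subsequence yields a limiting pair $(v,\xi)$ with $v\in B_\delta(u)$, $\|\xi\|\le2$ and $\langle\xi,u\rangle=\delta$.

Write $\xi=\sum_i\nu_i(a_i-b_i)$ as in (6). By (7), $|\langle a_i-b_i,u\rangle-c_i'(0;u)|\le\varepsilon\delta$. Also $\nu_ic_i'(0;u)\le0$ for every $i$. Hence

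$$
\delta=\langle\xi,u\rangle\le\sum_i\nu_ic_i'(0;u)+2M\varepsilon\delta\le\delta/2 .
$$

This contradiction proves the Abadie condition.

Step 3. Let $\tilde f_i:=f_i'(\bar x;\cdot)$, $\tilde g_i:=g_i'(\bar x;\cdot)$ and $\tilde c_i:=\tilde f_i-\tilde g_i$, for $i\in I(\bar x)\cup I_0$, be the data of $\mathcal S^{(1)}$. Let $u$ solve $\mathcal S^{(1)}$. We show that $\mathcal S^{(1)}$ satisfies UAR at $u$ with the same $M$.

Let $(w,\xi)$ be a limiting pair of $\mathcal S^{(1)}$ at $u$, generated by $u^k=u+s_kw^k$, $\lambda^k$ and $\xi^k$. If $\xi=0$, take $\nu=0$. Otherwise $\lambda^k\ne0$ for large $k$, and the sign restriction forces $u^k\ne0$.

Fix such a $k$ and extend $\lambda^k$ by zeros. For $i\in I(\bar x)\cup I_0$, we have $c_i(\bar x+tv)/t\to\tilde c_i(u^k)$ as $t\downarrow0$ and $v\to u^k$. Hence $\lambda^k\in\Lambda^+(\bar x+tv)$ for small $t>0$ and $v$ near $u^k$. Lemma 4, applied to $\langle\lambda^k,c\rangle$, shows that $(u^k,\xi^k)$ is a limiting pair of $\mathcal S$ at $\bar x$. By UAR,

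$$
\xi^k\in\sum_i\nu_i^k\big(\partial\tilde f_i(u^k)-\partial\tilde g_i(u^k)\big),\qquad\nu^k\in\Lambda(\bar x),\quad\|\nu^k\|_1\le M\|\xi^k\| .
$$

Passing to a subsequence and using (P2), we get

$$
\xi\in\sum_i\nu_i\big(\partial\tilde f_i(u;w)-\partial\tilde g_i(u;w)\big),\qquad\nu\in\Lambda(\bar x),\quad\|\nu\|_1\le M\|\xi\| .
$$

It remains to show that $\nu_i=0$ for the inequalities that are inactive at $u$. The functions $\tilde f_i,\tilde g_i$ are sublinear, so (P2) and (P4) give $\langle\xi^k,u^k\rangle=\sum_i\lambda_i^k\tilde c_i(u^k)\ge0$. Therefore

$$
0\le\langle\xi,u\rangle=\sum_i\nu_i\tilde c_i(u).
$$

Every term on the right is nonpositive. Hence $\nu_i=0$ whenever $\tilde c_i(u)<0$, as required.

By induction, every system $\mathcal S^{(j)}$ satisfies UAR, and thus the Abadie condition, at each of its solutions. Remark 3 gives IACQ. The remaining assertions follow from Proposition 1 and Theorem 1. $\square$

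Example 2 shows that the conclusion is strictly stronger than (1), even under RCRCQ. Example 3 shows that the hypothesis is strictly weaker than RCRCQ and does not yield an error bound.

**Example 2.** Minimize $\varphi(x)=-x_2$, with $\psi=0$, subject to $x_2-|x_1|=0$. Take $f(x)=x_2$ and $g(x)=|x_1|$. Every vector in $\partial f(x)-\partial g(x)$ has second coordinate $1$, so RCRCQ holds. At the origin, (1) holds with $\lambda=1$.

For $\beta=(1,0)$ and $\gamma=(0,1)$, rule (2) reads

$$
(0,-1)+\lambda(-1,1)+\mu(s,-1)=0,\qquad\lambda,\mu\ge0,\quad|s|\le1 .
$$

This requires $\mu(s-1)=1$, which is impossible. So Theorem 2 detects that the origin is not optimal, while (1) does not.

**Example 3.** Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$, and equal to $0$ outside $(-2,2)$. Put

$$
a(t):=\sum_{k\ge1}4^{-k^2}\chi\big(10(2^kt-1)\big),\qquad b(t):=\sum_{k\ge1}2^{-k^2}\chi\big(20(2^kt-1)\big).
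$$

In each sum the terms have disjoint supports. Both functions are smooth with compact support, and hence DC. Consider

$$
\inf\ |x_2|-b(x_1)\quad\text{s.t.}\quad c(x):=\min\{a(x_1),\ b(x_1)-x_2,\ b(x_1)+x_2\}\le0 .
$$

Since $a(t)=0$ implies $b(t)=0$, the origin is a global solution.

If $a'(t)\ne0$, then $a(t)>0=b(t)$. Thus the first function in the minimum has zero gradient wherever it is active. A limiting subgradient of a finite minimum of smooth functions is the gradient of an active one, so

$$
\bar\partial c(x)\subseteq\{(0,0),\ (b'(x_1),1),\ (b'(x_1),-1)\}.
$$

A sequence of such vectors that tends to zero is eventually zero. Hence RCPLD holds at the origin, also in the sense of [7], and Theorem 2 applies.

RCRCQ fails for every decomposition $c=f-g$. Indeed, $c(x)=-|x_2|$ for $x_1<0$, so $(0,1/k)\in\partial f(x^k)-\partial g(x^k)$ at $x^k=(-1/k,0)$.

At $(2^{-k},0)$, the objective equals $-2^{-k^2}$ and the residual equals $4^{-k^2}$. So the origin does not locally minimize $|x_2|-b(x_1)+\rho r(x)$ for any $\rho\ge0$. In particular, no local error bound holds.

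**Remark 5.** The asymptotic regularity of [8] cannot replace UAR in Theorem 2. On $\mathbb R$, minimize $-x$ subject to $\max\{x,0\}^2-\max\{-x,0\}\le0$. The solution is $\bar x=0$. All limiting subgradients of the constraint function are nonnegative, and those at $0$ generate $[0,\infty)$. So asymptotic regularity and (1) hold, but (2) fails for $\beta=0$. This example also shows that IACQ is not necessary for (1) alone.

## 4. Wolfe and Mond-Weir Type Dualities for (DC)

Let $\alpha\in\operatorname{dom}\psi^*$ and $(\beta,\gamma)\in\Gamma(\bar x)$. Following [1], define

$$
Q(y,\lambda,\mu):=\sum_{i\in I\cup I_0}\lambda_iF_i(y)+\sum_{i\in I_0}\mu_iG_i(y),\qquad L(y,\lambda,\mu):=\varphi(y)-\langle\alpha,y\rangle+Q(y,\lambda,\mu).
$$

Let $\Omega^{\rm W}$ consist of the triples with $\lambda,\mu\ge0$ and $0\in\partial_yL(y,\lambda,\mu)$. As in the proof of [1] (Theorem 3), we require $\lambda_i=0$ when $i\in I$ and $c_i(y)\ne0$; the results below also hold without this convention. Let $\Omega^{\rm MW}$ be the subset on which $Q\ge0$. The dual problems are

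$$
(\mathrm{WD}_{\alpha,\beta,\gamma})\quad\sup_{\Omega^{\rm W}}L(y,\lambda,\mu),\qquad\qquad(\mathrm{MWD}_{\alpha,\beta,\gamma})\quad\sup_{\Omega^{\rm MW}}\{\varphi(y)-\langle\alpha,y\rangle\}.
$$

We write $v(\cdot)$ for optimal values.

**Theorem 3.** *Let $\bar x\in\Omega$ and $(\beta,\gamma)\in\Gamma(\bar x)$. The following are equivalent.*

*(a) $\mathrm{IACQ}(\beta,\gamma)$ holds at $\bar x$.*

*(b) For all convex $\varphi,\psi$ such that $\bar x$ is a global solution of (DC), and for all $\alpha\in\partial\psi(\bar x)$, the problem $(\mathrm{WD}_{\alpha,\beta,\gamma})$ has an optimal solution and*
$$v(\mathrm{DC})=\psi^*(\alpha)+v(\mathrm{WD}_{\alpha,\beta,\gamma}).$$

*(c) Statement (b) holds with $\mathrm{MWD}$ in place of $\mathrm{WD}$.*

**Proof.** Take $\varphi,\psi,\alpha$ as in (b). If $(y,\lambda,\mu)\in\Omega^{\rm W}$, then $y$ minimizes the convex function $L(\cdot,\lambda,\mu)$. Using Young's equality, we get

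$$
L(y,\lambda,\mu)\le L(\bar x,\lambda,\mu)\le\varphi(\bar x)-\langle\alpha,\bar x\rangle=v(\mathrm{DC})-\psi^*(\alpha). \tag{8}
$$

On $\Omega^{\rm MW}$ we also have $\varphi(y)-\langle\alpha,y\rangle\le L(y,\lambda,\mu)$.

Assume (a). Take multipliers from Theorem 1 with $x^*=\alpha$, and set $\lambda_i=0$ for $i\in I\setminus I(\bar x)$. Then $(\bar x,\lambda,\mu)\in\Omega^{\rm MW}$ and $Q(\bar x,\lambda,\mu)=0$. This triple attains the bound in (8) for both dual problems, which proves (b) and (c).

Conversely, either (b) or (c) provides a triple in $\Omega^{\rm W}$ for which both inequalities in (8) are equalities. The first equality shows that $\bar x$ minimizes $L(\cdot,\lambda,\mu)$. The second gives $\lambda_i=0$ for $i\in I\setminus I(\bar x)$. Hence (2) holds with $x^*=\alpha$. Taking $\psi=0$, we obtain condition (c) of Theorem 1, and therefore (a). $\square$

**Corollary 1.** *Suppose that, for each $\alpha\in\operatorname{dom}\psi^*$, the function $\varphi-\langle\alpha,\cdot\rangle$ has a global minimizer $\bar x_\alpha$ on $\Omega$. Choose $(\beta_\alpha,\gamma_\alpha)\in\Gamma(\bar x_\alpha)$ and suppose that $\mathrm{IACQ}(\beta_\alpha,\gamma_\alpha)$ holds at $\bar x_\alpha$. Then*

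$$
v(\mathrm{DC})=\inf_{\alpha\in\operatorname{dom}\psi^*}\big\{\psi^*(\alpha)+v(\mathrm{WD}_{\alpha,\beta_\alpha,\gamma_\alpha})\big\}=\inf_{\alpha\in\operatorname{dom}\psi^*}\big\{\psi^*(\alpha)+v(\mathrm{MWD}_{\alpha,\beta_\alpha,\gamma_\alpha})\big\}.
$$

*The qualification holds for every choice of $(\beta_\alpha,\gamma_\alpha)$ if RCRCQ, RCPLD or UAR holds at $\bar x_\alpha$.*

**Proof.** Apply Theorem 3 with $\langle\alpha,\cdot\rangle$ in place of $\psi$. Both dual values equal $\min_\Omega(\varphi-\langle\alpha,\cdot\rangle)$. Add $\psi^*(\alpha)$, take the infimum over $\alpha$, and use $\psi=\psi^{**}$. The last assertion follows from Proposition 1, Theorem 2 and Lemma 1. $\square$

**Remark 6.** By Remark 4, Corollary 1 contains the zero duality gap statement of [1] (Theorem 3). Its hypothesis is weaker already for smooth constraints. For $x_2-x_1^2=0$, the convexified system at the origin is $x_2\le0$, $x_1^2-x_2\le0$. Its solution set is $\{0\}$ and its gradients generate only a line. So BCQ fails there, although RCRCQ holds.

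## 5. Conclusions

For finite-dimensional DC programs with finite-valued data, IACQ is the weakest constraint qualification that guarantees the strong multiplier rule for all DC objectives (Theorem 1). It follows from RCRCQ, RCPLD and UAR, even when no error bound is available (Theorem 2). Its version for a fixed pair of subgradient choices characterizes Wolfe and Mond-Weir type duality with attainment (Theorem 3).

Two questions are left open. The first is to find a comparable characterization for the weaker inclusion (1). The second is to treat Banach spaces, where the compactness and the dimension count in Lemma 3 are not available.
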